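\documentclass[11pt,a4paper,onecolumn]{article}
\usepackage[left=1.6cm,right=1.6cm,top=1.6cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm,booktabs}

\newcommand{\mA}{{\bm A}}
\newcommand{\mL}{{\bm L}}
\newcommand{\vb}{{\bm b}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vf}{{\bm f}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vr}{{\bm r}}
\newcommand{\vs}{{\bm s}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vz}{{\bm z}}
\newcommand{\sC}{{\mathbb C}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

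\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Nearly Optimal Quantum Network Flows for\\
Block-Distributed Linear Equations and Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a network of $N$ quantum nodes, each holding a block of
rows of $\mA\vx=\vb$, can deliver the least-squares solution state to every
node. We assume $\|\mA\|\le1$, $\|\vb\|=1$, $\sigma_{\min}(\mA)\ge\sigma$,
and a residual at most $\alpha$ times the solution norm, with
$0<\sigma\le\alpha\le1$ known. Set $\kappa=\alpha/\sigma^2$, so that
$\kappa=1/\sigma$ covers consistent equations.
On every connected graph, we construct a time-independent Lindblad flow of
row-local rotations, conditioned swaps, and weak pumping on registers of
logarithmic size. With total swap rate $W$, it converges from every initial
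state to an exact encoding of the least-squares solution at rate
$W/(N^2\kappa)$, up to logarithmic factors in $N$ and $\kappa$ and
independently of the number of unknowns.
When $\kappa\ge64$, there are $m\ge N\kappa$ unknowns, and each node may hold
$m$ rows, the resulting preparation time is optimal up to logarithmic
factors. The lower bound covers all protocols with data-independent edge
rates and interactions of logarithmic size, even with unlimited local memory
and prior entanglement.
For large blocks and message lengths fixed in advance, we also show that one
copy of the solution costs $\widetilde\Theta(N\kappa)$ qubits of
communication. For consistent equations, this improves the
$\widetilde O(N^{3/2}\kappa)$ bound of Montanaro and Shao to the optimal order.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A network whose nodes hold different rows of a linear equation can solve it
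by combining local corrections with exchanges between neighbors
\cite{MLM2015,SAH2017}. The classical theory includes flows that reach the
exact least-squares solution \cite{LLAS2019}, as well as matching upper and
lower bounds for gradient-based methods \cite{Scaman2017}. In these methods,
each node stores and transmits vectors with one entry per unknown.

Quantum solvers store such a vector in logarithmically many qubits
\cite{HHL2009}. On a single processor, the best algorithms have a cost linear
in the condition number \cite{Costa2022,Dalzell2024}. Engineered dissipation
can replace an externally timed circuit by a fixed generator \cite{VWC2009}.
Shang's dissipative solver converges from every initial state in a time that
is independent of the dimension and quadratic in the condition number
\cite{Shang2026}.

Jiang, Ren, Wang, and Shi brought the dissipative approach to networks
\cite{JRWS2026}. Each of $N$ nodes pumps its register toward its own row
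constraint, and neighboring registers are swapped at random. For a consistent
equation in $m$ unknowns with $\sigma_{\min}(\mA)=\sigma$, their
squared-row-norm pumping guarantees the rate $\sigma^2/(N(m+1))$ in the limit
of infinite swap gain. In the worst case the rate is at most $\sigma^2/(2N)$
at every gain. The least-squares solution is reached only through two
successive limits. They also ask how a fixed swap-rate budget should be
divided among the edges, and answer this for their dissipators.

A related question has been studied in communication complexity. Montanaro
and Shao prepare one copy of the solution of a consistent equation with
condition number $\kappa$, shared among $N$ parties, using
$\widetilde O(N^{3/2}\kappa)$ qubits. Their lower bound is $\Omega(N\kappa)$
\cite{MS2022}. Matsushita improves the dependence on precision
\cite{Matsushita2025}. Both protocols encode $\mA$ with normalization
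$(\sum_k\|\mA_k\|^2)^{1/2}$, which can exceed $\|\mA\|$ by a factor $\sqrt N$.

We ask for the best preparation time under a swap-rate budget when the
dynamics themselves may be chosen. Our flow moves registers back and forth
along a tour of the graph, and each node rotates every passing register using
its own rows. A complete pass has a closed form whose normalization exceeds
the known bound on $\|\mA\|$ only by $O(\sqrt{\log N})$. The terms that depend
on the order of the nodes can be absorbed into an auxiliary variable, so the
least-squares conditions are encoded without error. Weak damping then gives a
rate linear in $1/\kappa$.

All results concern the normalized equations \eqref{eq:class}, with known
bounds on the smallest singular value and the residual, and $\kappa$ denotes
the resulting least-squares condition parameter. There are three contributions.

\begin{itemize}
\item We construct an autonomous flow that converges exponentially to an
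exact least-squares encoding at any finite budget $W$
(Theorem~\ref{thm:flow}). Its rate is $\widetilde\Omega(W/(N^2\kappa))$ on
every connected graph and for every division of the rows, including one row
per node.

\item We prove a lower bound for all network protocols with data-independent
edge rates, provided that $\kappa\ge64$, $m\ge N\kappa$, and nodes may hold
$m$ rows (Theorem~\ref{thm:lower}). In this regime, with interactions of
logarithmic size, the optimal time is $\widetilde\Theta(N^2\kappa/W)$ on every
connected graph (Theorem~\ref{thm:budget}). For large $\kappa$, unconditional
swaps of whole registers lose a factor $\widetilde\Omega(N)$ on a path,
whatever local dissipators are used (Proposition~\ref{prop:plain}).

\item We show that one copy of the solution can be prepared with
$\widetilde O(N\kappa)$ qubits of communication. This is optimal up to
logarithmic factors for large blocks and fixed message lengths, for both
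consistent and inconsistent equations (Theorem~\ref{thm:comm}).
\end{itemize}

\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms and $B^+$ for the
pseudoinverse. The distance between states is the trace distance. The letters
$c$ and $C$ denote positive universal constants that may change between
occurrences. A tilde on $O$, $\Omega$, or $\Theta$ hides factors
polylogarithmic in $N$, $\kappa$, and the size of $\mA$.

\section{Problem Setup and Solver Construction}
\label{sec:setup}

\subsection{Equation Class and Network Model}

The network is a connected undirected graph with $N\ge2$ nodes. Node $k$
holds $\mA_k\in\sC^{n_k\times m}$ and $\vb_k\in\sC^{n_k}$. Stacking these
blocks gives $\mA$ and $\vb$, with $n=\sum_kn_k$ rows. The setting of
\cite{JRWS2026} is $n_k=1$. Let $\vx^\star=\mA^+\vb$ and
$\ve^\star=\vb-\mA\vx^\star$, and let $\ket{\vx^\star}$ be the unit vector
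along $\vx^\star$. Given known parameters $0<\sigma\le\alpha\le1$, we call the
equation \emph{admissible} if $\mA$ has full column rank and
\begin{equation}
\|\mA\|\le1,\qquad \|\vb\|=1,\qquad \sigma_{\min}(\mA)\ge\sigma,\qquad
\|\ve^\star\|\le\alpha\|\vx^\star\|.
\label{eq:class}
\end{equation}
These conditions imply $1/2\le\|\vx^\star\|\le1/\sigma$. We set
\begin{equation*}
\kappa=\alpha/\sigma^2.
\end{equation*}
For consistent equations one takes $\alpha=\sigma$, and $\kappa=1/\sigma$
bounds the usual condition number. In general, $2\kappa$ bounds the classical
least-squares condition number
$\sigma^{-1}+\sigma^{-2}\|\ve^\star\|/\|\vx^\star\|$ \cite{Wedin1973}.

A \emph{network protocol} with interaction size $q$ assigns a rate $w_e\ge0$
to each edge, independently of the data. Its budget is $W=\sum_ew_e$. The
edges carry independent Poisson clocks with these rates. Each ring triggers a
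data-independent, possibly randomly chosen, channel on at most $q$ qubits of
each endpoint. The nodes have unlimited memory and may share any
data-independent initial state. They may apply arbitrary local operations
that depend on time and on their own rows.

The protocol \emph{solves the problem in time $T$} if, for every admissible
equation of the given size, the joint output of the nodes at time $T$ is
within distance $\varepsilon_0$ of $\ket{\vx^\star}^{\otimes N}$. Here
$\varepsilon_0>0$ is the universal constant of Lemma~\ref{lem:two}. We do not
count the gate complexity of local operations.

\subsection{Row-Local Rotations}

Fix a spanning tree and a closed depth-first tour $v_1,\ldots,v_L$ of it,
where $L=2N-1$. Number the nodes in order of first visit. As in
\cite{JRWS2026}, we homogenize the equation with an encoding scale
$\beta\in(0,1]$. Let $E_k:\sC^{n_k}\to\sC^n$ be the inclusion of the $k$th
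block, and put
\begin{equation*}
\eta=\frac{1}{2\sqrt{1+\lceil\log_2N\rceil}},\qquad
B_k=\eta E_k[\mA_k,-\beta\vb_k],\qquad
B=\sum_kB_k=\eta[\mA,-\beta\vb].
\end{equation*}
On $\cH=\sC^{m+1}\oplus\sC^n$, define
\begin{equation}
G_k=\begin{pmatrix}0&-B_k^\dagger\\B_k&0\end{pmatrix},\qquad
R_k=(I+G_k)(I-G_k)^{-1},\qquad V=R_N\cdots R_1.
\label{eq:rotation}
\end{equation}
Each $R_k$ is unitary and uses only the data of node $k$. For a single row it
is a rotation in one plane. The product $V$ has the following closed form.

\begin{lemma}
\label{lem:sweep}
For an admissible equation, let
$S=\sum_{j,k}\operatorname{sgn}(k-j)B_kB_j^\dagger$. Then
$\|S+BB^\dagger\|\le1/2$. With $M=(I+S+BB^\dagger)^{-1}$,
\begin{equation}
\frac{V+I}{2}=
\begin{pmatrix}I-B^\dagger MB&-B^\dagger M\\MB&M\end{pmatrix}.
\label{eq:sweep}
\end{equation}
\end{lemma}

This is a unitary counterpart of the Gauss--Seidel form of a Kaczmarz sweep
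\cite{BE1979}, and is related to the series product of quantum feedback
networks \cite{Gough2016}. The norm estimate is the logarithmic bound for
triangular truncation \cite{KP1970}, which was applied to Kaczmarz methods in
\cite{OZ2015}. We will use the fact that the same invertible matrix $M$
appears in the blocks $MB$, $B^\dagger M$, and $M$.

\subsection{Least-Squares Encoding and Readout}

Let $\cZ=\sC^{m+1}\oplus\sC^n\oplus\sC^n$, with elements
$\xi=(\vz,\vr,\vs)$ and $\vz=(\vx,\tau)$, and let
$\cY=\sC^n\oplus\sC^n\oplus\sC^m$. Define an isometry
$T_0:\cZ\to\cH\oplus\cH$ and two contractions into $\cY$ by
\begin{equation*}
T_0\xi=\bigl((\vz,\vr),(0,\vs)\bigr),\qquad
T_1\bigl((\vz_1,\vr_1),(\vz_2,\vr_2)\bigr)=(\vr_1,-\eta\alpha\vr_2,-\vx_2),\qquad
T_2\xi=(0,\vr,0),
\end{equation*}
where $\vz_2=(\vx_2,\tau_2)$. The block row
$T_3=[\,T_1,\ (T_1T_0+2T_2)/\sqrt3\,]$ maps $\cH\oplus\cH\oplus\cZ$ to $\cY$
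and has norm at most $2$. The working space is
$\cW=\cH\oplus\cH\oplus\cZ\oplus\cY$. We embed $\cZ$ and $\cY$ in it by the
data-independent isometries
\begin{equation*}
\iota\xi=\Bigl(\tfrac12T_0\xi,\ \tfrac{\sqrt3}{2}\xi,\ 0\Bigr),\qquad
\jmath\vg=\Bigl(\tfrac14T_3^\dagger\vg,\
\bigl(I-\tfrac1{16}T_3T_3^\dagger\bigr)^{1/2}\vg\Bigr).
\end{equation*}
Extend the rotations to $\cW$ by $\hat R_k=R_k\oplus R_k\oplus I\oplus I$, and
let $\hat V=\hat R_N\cdots\hat R_1$. In the manner of a linear combination of
unitaries \cite{CW2012}, one pass now encodes
\begin{equation*}
D=4\jmath^\dagger\hat V\iota=T_1\,\frac{(V\oplus V)+I}{2}\,T_0+T_2.
\end{equation*}
By Lemma~\ref{lem:sweep},
\begin{equation}
D\xi=\bigl(M(B\vz+\vr),\ \ \vr-\eta\alpha M\vs,\ \ \eta\mA^\dagger M\vs\bigr).
\label{eq:constraint}
\end{equation}
In terms of $\ve=M\vs$, the equation $D\xi=0$ says that $\vr=\eta\alpha\ve$,
$\mA\vx+\alpha\ve=\beta\tau\vb$, and $\mA^\dagger\ve=0$. The last two
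relations are Bj\"orck's scaled augmented system \cite{Bjorck1967}. They do
not involve the order of the nodes.

\begin{lemma}
\label{lem:kernel}
Let $\Delta=\eta/(32\kappa)$. For every admissible equation and
$\beta\in(0,1]$, the kernel of $D$ is spanned by
\begin{equation}
\xi(\beta)=\bigl((\beta\vx^\star,1),\ \beta\eta\ve^\star,\
\beta\alpha^{-1}M^{-1}\ve^\star\bigr),\qquad
\|\xi(\beta)\|^2\le1+4\beta^2\|\vx^\star\|^2.
\label{eq:kernel}
\end{equation}
The nonzero singular values of $D/4$ lie in $[\Delta,1/2]$.
\end{lemma}

We read the solution from the summand $\cZ$ of $\cW$, on which all rotations
act trivially. Let $\ket1,\ldots,\ket{m+1}$ be its first $m+1$ basis vectors.
The \emph{ratio readout} of \cite{JRWS2026} is
$\hat x_\ell(\varrho)=\bra\ell\varrho\ket{m+1}/\bra{m+1}\varrho\ket{m+1}$.
The \emph{state readout} measures the projector onto the span of
$\ket1,\ldots,\ket m$. It keeps the state on success and returns a flag
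$\ket\bot$ otherwise. On the unit vector along $\iota\xi(1)$, the first
readout gives $\vx^\star$, and the second gives $\ket{\vx^\star}$ with
probability
\begin{equation}
p=\frac{3\|\vx^\star\|^2}{4\|\xi(1)\|^2}\ge\frac3{32}.
\label{eq:success}
\end{equation}

\subsection{Weak Pumping}

Since $\|\vx^\star\|$ is unknown, we attach a label $j\in\{0,\ldots,J-1\}$ to
the working space, where $J=1+\lceil\log_2(1/\sigma)\rceil$. The rotations are
controlled by the label and use $\beta=2^{-j}$. We call a system with state
space $\sC^J\otimes\cW$ a \emph{token}. Define
\begin{equation*}
\psi_j=\frac{\iota\xi(2^{-j})}{\|\xi(2^{-j})\|},\qquad
\phi=\iota\bigl((0,1),0,0\bigr),\qquad
\varrho_\star=\proj0\otimes\proj{\psi_0},\qquad
\varrho_0=\frac{I}{J}\otimes\proj\phi.
\end{equation*}
The state $\varrho_\star$ is the target, and $\varrho_0$ is a data-independent
reset state.

Let $P=\iota\iota^\dagger$. The \emph{pump channel} $\cK$ measures the label
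and then performs the weak measurement with Kraus operators
\begin{equation}
K_0=P-(1-\Delta)(I-P),\qquad K_1=\sqrt{1-(1-\Delta)^2}\,(I-P).
\label{eq:pump}
\end{equation}
On outcome $1$, it replaces the token by $\varrho_0$; we call this a
\emph{reset}. On outcome $0$, it sets the label to $0$ with probability
$\Delta$; we call this a \emph{promotion}. A \emph{lap} consists of a forward
pass, a reflection, a backward pass, and the pump. Its channel is
\begin{equation}
\cM(\varrho)=\cK(U\varrho U^\dagger),\qquad
U=\hat V^\dagger(I-2\jmath\jmath^\dagger)\hat V.
\label{eq:lap}
\end{equation}

Between resets, a lap is a slightly damped product of two reflections
\cite{Szegedy2004}. Damping of this kind appears in the heavy-ball method
\cite{Polyak1964} and in critically damped quantum search \cite{Mizel2009}.
Resetting to the homogenizing level follows \cite{Shang2026}, and guessing the
solution norm in an augmented system follows \cite{Dalzell2024}.

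\subsection{Distributed Quantum Solver}

Place a \emph{site} $i$ at node $v_i$ for each $i=1,\ldots,L$. A node thus
hosts as many sites as its degree in the tree, with one more at the root. Each
site holds a token and a status in $\{0,1,2,3\}$, and therefore occupies
\begin{equation*}
q_0=\bigl\lceil\log_2\bigl(4J(4m+6n+3)\bigr)\bigr\rceil
=O\bigl(\log(2n)+\log\log(4\kappa)\bigr)
\end{equation*}
qubits. Statuses $0$ and $1$ mark a token moving toward site $L$, before and
after local processing. Statuses $2$ and $3$ do the same for a token moving
toward site $1$. Set $U_i=\hat R_k$ if site $i$ is the first visit to node
$k$, and $U_i=I$ otherwise. The dynamics use the following rules.

\begin{center}
\begin{tabular}{llll}
\toprule
Rule & Sites & Status change & Action on tokens\\
\midrule
Rotation & $i$ & $0\to1$ or $2\to3$ & apply $U_i$ or $U_i^\dagger$, respectively\\
Swap & $i,\ i+1$ & $(1,3)\to(2,0)$ & exchange the two tokens\\
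Reflection & $L$ & $1\to2$ & apply $I-2\jmath\jmath^\dagger$\\
Pump & $1$ & $3\to0$ & apply $\cK$\\
\bottomrule
\end{tabular}
\end{center}

Each instance $a$ of a rule defines a channel $\Phi_a$. It measures the
statuses of the sites involved, carries out the rule if they match, and
otherwise does nothing further. The network flow is
\begin{equation}
\dot\rho=\omega\sum_a\bigl(\Phi_a(\rho)-\rho\bigr),\qquad
\omega=\frac{W}{2(N-1)}.
\label{eq:flow}
\end{equation}
This is a time-independent Lindblad equation. Its only terms between nodes are
the data-independent swaps, which have rate $W/(N-1)$ on each tree edge. The
rows of node $k$ enter only one local term. The directions of motion form a
variant of the totally asymmetric exclusion process \cite{DEHP1993}, in which
returning tokens play the role of vacancies. Since the swaps are conditioned,
the node marginals no longer obey a closed equation as they do in
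\cite{JRWS2026}. We instead follow individual tokens.

\section{Convergence and Rate Analysis}
\label{sec:main}

\subsection{Convergence to the Least-Squares Encoding}

We first bound the number of laps that one token needs.

\begin{proposition}
\label{prop:lap}
For every admissible equation, $\cM(\varrho_\star)=\varrho_\star$. For every
token state $\varrho$ and integer $u\ge0$,
\begin{equation}
1-\Tr\bigl(\varrho_\star\cM^u(\varrho)\bigr)\le2e^{-c\Delta u/J}.
\label{eq:lap-rate}
\end{equation}
\end{proposition}

The target of the network is obtained by carrying $\varrho_\star$ along the
tour. At site $i$, the \emph{target token} is
$U_i\cdots U_1(\ket0\otimes\psi_0)$ if the status is $1$ or $2$, and
$U_{i-1}\cdots U_1(\ket0\otimes\psi_0)$ if it is $0$ or $3$. Let $\Pi_\star$
project onto the subspace in which the statuses are arbitrary and every site
holds its target token. Define the network fidelity by
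$F(t)=\Tr(\Pi_\star\rho(t))$.

\begin{theorem}
\label{thm:flow}
For every connected graph, admissible equation, budget $W>0$, and initial
state, the flow \eqref{eq:flow} satisfies
\begin{equation}
1-F(t)\le CNe^{-\lambda t},\qquad
\lambda=\frac{c\,W}{N^2\kappa\,\sqrt{\log N}\,\log(2\kappa)}.
\label{eq:main}
\end{equation}
In any state supported on the range of $\Pi_\star$, the ratio readout at every
site equals $\vx^\star$. The state readout at one site per node then yields
\begin{equation}
\bigl(p\proj{\vx^\star}+(1-p)\proj\bot\bigr)^{\otimes N},\qquad p\ge3/32.
\label{eq:output}
\end{equation}
If the equation is consistent, all target tokens equal $\ket0\otimes\psi_0$.
\end{theorem}

The readouts here discard the label and status. For a consistent equation and
unit clock rates $\omega=1$, the rate is $\sigma/N$ up to logarithmic factors.
This improves on the worst-case ceiling $\sigma^2/(2N)$ in \cite{JRWS2026}
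when $\sigma$ is small, and it removes the factor $m+1$ from the guarantee
there. For inconsistent equations there is no bias from the encoding scale or
from the finite swap rate.

\subsection{A Lower Bound for Network Protocols}

The lower bound rests on the cost of preparing many copies of the solution
between two parties.

\begin{lemma}
\label{lem:two}
There is a universal $\varepsilon_0>0$ with the following property. Let
$\kappa\ge64$, let $\nu\ge1$ be an integer, and let $m\ge\nu\kappa$. Suppose
that Alice and Bob each hold $m$ rows and share unlimited entanglement. Any
protocol that, for every admissible equation, leaves Alice with a state within
distance $2\varepsilon_0$ of $\ket{\vx^\star}^{\otimes\nu}$ exchanges at least
\begin{equation*}
\frac{c\,\nu\kappa}{\log^2(\nu\kappa)}
\end{equation*}
qubits in the worst case. If $\alpha=\sigma$, this holds even when the
protocol is required to succeed only on consistent equations.
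\end{lemma}

Let $\chi(\vw)$ be the smallest total rate across a cut of the graph.

\begin{theorem}
\label{thm:lower}
Suppose that $\kappa\ge64$, $m\ge N\kappa$, and $n_k\ge m$ for every $k$. If a
network protocol with rates $\vw$ and interaction size $q$ solves the problem
in time $T$, then
\begin{equation}
q\,\chi(\vw)\,T\ge\frac{c\,N\kappa}{\log^2(N\kappa)}.
\label{eq:lower}
\end{equation}
If $\alpha=\sigma$, consistent equations suffice for this bound.
\end{theorem}

The proof allows the rows to be spread arbitrarily over each side of the
chosen cut. On a path with equal edge rates, using the middle cut gives
\eqref{eq:lower} for $m=\lceil N\kappa\rceil$ with only $O(\kappa)$ rows per
node.

\subsection{Optimal Time Under a Fixed Budget}

Let $T^{\rm opt}(W)$ be the infimum of the solving time over all network
protocols on the given graph with budget $W$ and interaction size $q_0$.

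\begin{theorem}
\label{thm:budget}
Suppose that $\kappa\ge64$, $m\ge N\kappa$, and $n_k\ge m$ for every $k$. On
every connected graph,
\begin{equation}
\frac{c}{q_0\log^2(N\kappa)}\cdot\frac{N^2\kappa}{W}
\ \le\ T^{\rm opt}(W)\ \le\
C(\log N)^{5/2}\log(2\kappa)\cdot\frac{N^2\kappa}{W}.
\label{eq:budget}
\end{equation}
The upper bound holds without the three size assumptions. It is attained by
$O(\log N)$ independent copies of \eqref{eq:flow}.
\end{theorem}

In this worst-case regime, uniform rates on any spanning tree are therefore
optimal up to logarithmic factors. The situation is different for flows of the
form used in \cite{JRWS2026},
\begin{equation}
\dot\rho=\sum_{e=\{j,k\}}w_e\bigl(U_{jk}\rho U_{jk}-\rho\bigr)
+\sum_k\cD_k(\rho).
\label{eq:plain}
\end{equation}
Here each node has one $q$-qubit register, $U_{jk}$ exchanges two whole
registers, and $\cD_k$ is any Lindblad generator on register $k$ determined by
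$(\mA_k,\vb_k)$. Let $R_{\max}$ be the largest effective resistance between
two nodes when the edges have conductances $w_e$.

\begin{proposition}
\label{prop:plain}
Suppose that $\kappa\ge64$, $m\ge\kappa$, and $n_k\ge m$ for every $k$.
Consider a flow \eqref{eq:plain} with connected positive-rate edges and with
data-independent rates, initial state, and readout. If it solves the problem
in time $T$, then
\begin{equation}
q\Bigl(1+\frac{T}{NR_{\max}}\Bigr)\ge\frac{c\,\kappa}{\log^2\kappa}.
\label{eq:plain-lower}
\end{equation}
\end{proposition}

On a path, $R_{\max}=\sum_e1/w_e\ge(N-1)^2/W$. Once
$\kappa/\log^2\kappa\ge Cq$, every such flow needs time
$cN^3\kappa/(qW\log^2\kappa)$. Changing the local dissipators alone thus
cannot attain \eqref{eq:budget} on all graphs.

\section{Communication Cost of One Solution State}
\label{sec:comm}

We now ask for a single copy of $\ket{\vx^\star}$, within distance
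$\varepsilon_0$, at a designated output node. The cost is the total number of
qubits sent over the edges. We require the number sent over each edge to be
fixed independently of the data. The coordinator model of \cite{MS2022} is the
star whose center is the output node and holds no rows.

\begin{theorem}
\label{thm:comm}
On every connected graph, one copy of the solution of any admissible equation
can be prepared without prior entanglement at cost at most
\begin{equation}
C\,N\kappa\,q_0\sqrt{\log N}\,\log(2\kappa).
\label{eq:comm}
\end{equation}
Suppose that $N\ge3$, $\kappa\ge64$, $m\ge\kappa$, and $n_k\ge m$ at every
node other than the output node. Then every protocol with fixed message
lengths costs at least $cN\kappa/\log^2\kappa$, even with prior entanglement.
If $\alpha=\sigma$, consistent equations suffice for this lower bound.
\end{theorem}

For consistent equations with known bounds on the extreme singular values,
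\eqref{eq:comm} removes the factor $\sqrt N$ from the upper bound of
\cite{MS2022}, up to logarithms.

For inconsistent equations, the dependence on the residual is necessary. With
$\alpha=1$, the instances in the proof of Lemma~\ref{lem:two} have usual
condition number at most $1/\sigma$ and satisfy
$\|\mA\vx^\star\|^2\ge\frac34\|\vb\|^2$. They nevertheless require
$\widetilde\Omega(\sigma^{-2})$ qubits between two parties. The upper bound
stated in \cite{MS2022} is linear in the usual condition number whenever
$\|\mA\vx^\star\|/\|\vb\|$ is bounded below, so it cannot hold in that form
for all inconsistent equations. For this reason we compare with it only in the
consistent case.

\section{Conclusions}

For normalized equations with known singular-value and residual bounds, a
fixed generator with row-local terms and conditioned swaps reaches an exact
least-squares encoding at rate $\widetilde\Omega(W/(N^2\kappa))$ on any
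connected graph. For large blocks, data-independent edge rates, and
interactions of logarithmic size, no network protocol is faster by more than
logarithmic factors. The same construction determines, up to such factors, the
communication cost of one solution state for large blocks and fixed message
lengths. The upper bounds also apply with one row per node, but our lower
bounds do not. The optimal time in that case remains open, as does the
possible gain from choosing edge rates after seeing the data.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:sweep}}
\begin{proof}
\emph{Norm bound.} Group the pairs $j\ne k$ by the most significant binary
digit in which $j-1$ and $k-1$ differ. There are $\lceil\log_2N\rceil$ groups.
The part of $S$ belonging to one group is a direct sum, over disjoint dyadic
intervals of nodes, of matrices
$\left(\begin{smallmatrix}0&-X^\dagger\\X&0\end{smallmatrix}\right)$ in which
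$X$ is a submatrix of $BB^\dagger$. Its norm is at most
$\|B\|^2\le2\eta^2$. Hence
$\|S+BB^\dagger\|\le2\eta^2(1+\lceil\log_2N\rceil)=1/2$.

\emph{Closed form.} The relation $\vu'=R_k\vu$ is equivalent to
$\vu'-\vu=G_k(\vu'+\vu)$. Apply $R_1,\ldots,R_N$ in turn to $(\vz_0,\vr)$. Let
$\vz_k$ be the first component after step $k$, let $\vr'$ be the final second
component, and put $\hat\vr=\vr+\vr'$. The $k$th block of the second component
changes only in step $k$, and $B_k^\dagger$ reads only that block. Therefore
\[
\vz_k-\vz_{k-1}=-B_k^\dagger\hat\vr,\qquad
\vr'-\vr=\sum_kB_k(\vz_k+\vz_{k-1}).
\]
Summing the first identity over $j<k$ and over $j>k$ gives
\[
\vz_k+\vz_{k-1}=\vz_0+\vz_N-\sum_j\operatorname{sgn}(k-j)B_j^\dagger\hat\vr.
\]
It follows that $\vz_N-\vz_0=-B^\dagger\hat\vr$ and
$\vr'-\vr=B(\vz_0+\vz_N)-S\hat\vr$. Equivalently,
\[
V-I=\begin{pmatrix}0&-B^\dagger\\B&-S\end{pmatrix}(V+I),
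\qquad\text{so}\qquad
\begin{pmatrix}I&B^\dagger\\-B&I+S\end{pmatrix}\frac{V+I}{2}=I.
\]
The Schur complement of the upper left block is $M^{-1}$, and block inversion
gives \eqref{eq:sweep}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
\emph{Kernel vector.} Substitution in \eqref{eq:constraint}, using
$\mA^\dagger\ve^\star=0$, gives $D\xi(\beta)=0$. The norm bound follows from
$\|\ve^\star\|\le\alpha\|\vx^\star\|$, $\eta\alpha\le1/2$, and
$\|M^{-1}\|\le3/2$.

\emph{Singular values.} We have $\|D\|\le\|T_3\|\le2$. For the lower bound,
take $\xi$ with $\tau=0$, write $D\xi=(\vg_1,\vg_2,\vg_3)$, and let
$g=\|D\xi\|$. With $\ve=M\vs$, equation \eqref{eq:constraint} becomes
\[
\mA\vx+\alpha\ve=\vh,\qquad \mA^\dagger\ve=\vg_3/\eta,\qquad
\vr=\vg_2+\eta\alpha\ve,
\]
where $\vh=(M^{-1}\vg_1-\vg_2)/\eta$ has norm at most $3g/\eta$. Solving gives
\[
\vx=\mA^+\vh-\frac\alpha\eta(\mA^\dagger\mA)^{-1}\vg_3,\qquad
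\ve=\frac1\alpha(I-\mA\mA^+)\vh+\frac1\eta(\mA^+)^\dagger\vg_3.
\]
Since $1/\alpha\le1/\sigma\le\kappa$, both vectors have norm at most
$4\kappa g/\eta$. Consequently $\|\vs\|\le6\kappa g/\eta$ and
$\|\vr\|\le(1+4\kappa)g\le3\kappa g/\eta$, so $\|\xi\|\le8\kappa g/\eta$.

The restriction $D_0$ of $D$ to $\{\tau=0\}$ is a square matrix of order
$m+2n$. We have shown that its singular values are at least $4\Delta$. Thus
$DD^\dagger\succeq D_0D_0^\dagger\succeq(4\Delta)^2I$. Since $D$ has one more
column than it has rows, its kernel is one-dimensional.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lap}}
\begin{proof}
\emph{Evolution between resets.} Fix a label $j$, and put
$Q=\hat V^\dagger\jmath\jmath^\dagger\hat V$ and $a=1-\Delta\ge3/4$. A lap
with outcome $0$ applies $\Lambda_j=K_0(I-2Q)$. We claim that
\begin{equation}
\Lambda_j\psi_j=\Lambda_j^\dagger\psi_j=\psi_j,\qquad
\bigl\|\Lambda_j^u-\proj{\psi_j}\bigr\|\le2e^{-\Delta u/2}.
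\label{eq:damped}
\end{equation}
We have $PQP=\iota D^\dagger D\iota^\dagger/16$. By Lemma~\ref{lem:kernel},
its eigenvalues on the range of $P$ are a simple zero, with eigenvector
$\psi_j$, and numbers $\sin^2\theta$ with $\theta\in(0,\pi/6]$ and
$\sin\theta\ge\Delta$. In particular, $Q\psi_j=0$, which proves the first part
of \eqref{eq:damped}.

Use Jordan's orthogonal decomposition for the projectors $P$ and $Q$. It
consists of the line through $\psi_j$, one invariant plane for each angle
$\theta$, and an invariant remainder on which $P=0$. On the remainder,
$\Lambda_j$ is $a$ times a unitary. On each plane, in a suitable orthonormal
basis,
\[
\Lambda_j=\begin{pmatrix}\cos2\theta&-\sin2\theta\\
a\sin2\theta&a\cos2\theta\end{pmatrix},\qquad
\Lambda_j^\dagger H\Lambda_j=aH,\quad\text{where}\quad
H=\begin{pmatrix}a&-\frac\Delta2\cot2\theta\\
-\frac\Delta2\cot2\theta&1\end{pmatrix}.
\]
To check the second identity, note that $\det\Lambda_j=a$ and that
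$\vv^\top H\vv=\det[\vv,\Lambda_j\vv]/\sin2\theta$ for real $\vv$. Since
$\sin2\theta\ge\sqrt3\Delta$, the off-diagonal entries of $H$ have modulus
below $1/3$. Its eigenvalues therefore lie in $[1/3,4/3]$. Hence
$\|\Lambda_j^u\|\le2a^{u/2}$ on the plane, which proves \eqref{eq:damped}.

Since also $K_1\psi_0=0$, we have $\cM(\varrho_\star)=\varrho_\star$. The
operator $\cM^\dagger(I-\varrho_\star)$ lies between $0$ and $I$ and has zero
expectation in the pure state $\varrho_\star$. It is thus at most
$I-\varrho_\star$. Consequently
$f_u(\varrho)=\Tr(\varrho_\star\cM^u(\varrho))$ is nondecreasing in $u$.

\emph{Overlap at a suitable scale.} Choose a label $j$ for which
$\beta=2^{-j}$ satisfies $1/2\le\beta\|\vx^\star\|\le1$. By \eqref{eq:kernel},
$\|\xi(\beta)\|^2\le5$ and $\|\xi(1)\|^2\le8\|\vx^\star\|^2$. The vectors
$M^{-1}\ve^\star$ at the scales $\beta$ and $1$ both lie within
$\|\ve^\star\|/2$ of $\ve^\star$. Their sum is then at least as long as their
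difference, so their inner product has nonnegative real part. It follows that
$\operatorname{Re}\langle\xi(1),\xi(\beta)\rangle
\ge\beta\|\vx^\star\|^2\ge\|\vx^\star\|/2$, and
\begin{equation}
|\langle\psi_0,\psi_j\rangle\langle\psi_j,\phi\rangle|
=\frac{|\langle\xi(1),\xi(\beta)\rangle|}{\|\xi(1)\|\,\|\xi(\beta)\|^2}
\ge\frac1{30}.
\label{eq:overlap}
\end{equation}

\emph{Progress from every state.} Let $\ell=\lceil10/\Delta\rceil$. For
$u\ge\ell$, \eqref{eq:damped} and \eqref{eq:overlap} give
$|\langle\psi_0,\Lambda_j^u\phi\rangle|\ge1/60$. Starting from $\varrho_0$,
consider the trajectories with initial label $j$ whose first promotion occurs
in lap $u\in(\ell,2\ell]$, with no earlier reset. Later laps cannot lower
their contribution to the fidelity. Therefore
\[
f_{2\ell}(\varrho_0)\ge\frac1{3600J}\sum_{u=\ell+1}^{2\ell}
\Delta(1-\Delta)^{u-1}\ge\frac{c_1}{J}
\]
for a universal $c_1\in(0,1)$.

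Next let $\varrho$ have label $0$. If $f_0(\varrho)<1/2$, then by
\eqref{eq:damped} the probability of no reset in $\ell$ laps is at most
$f_0(\varrho)+4e^{-10}\le3/4$. So either $f_0(\varrho)\ge1/2$, or a reset
occurs within $\ell$ laps with probability at least $1/4$. In both cases
$f_{3\ell}(\varrho)\ge c_1/(4J)$.

Finally, from an arbitrary state, a reset or promotion occurs within $\ell$
laps with probability at least $1-(1-\Delta)^\ell\ge1/2$. Hence
$f_{4\ell}(\varrho)\ge c_1/(8J)$ for every $\varrho$.

\emph{Iteration.} The positive operator
$(\cM^\dagger)^{4\ell}(I-\varrho_\star)$ has norm at most $1-c_1/(8J)$ and
annihilates the target vector. It is therefore at most
$(1-c_1/(8J))(I-\varrho_\star)$. Iteration and monotonicity give
$1-f_u\le(1-c_1/(8J))^{\lfloor u/(4\ell)\rfloor}$, which implies
\eqref{eq:lap-rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}
\begin{proof}
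The solution of \eqref{eq:flow} is the average of the process that applies
each $\Phi_a$ at the rings of an independent Poisson clock of rate $\omega$.
Dephasing all statuses commutes with every $\Phi_a$ and leaves $\Pi_\star$
unchanged. We may therefore assume that the initial statuses are
deterministic. Their later values depend only on the clocks.

\emph{Order of the tokens.} List the tokens moving toward site $L$ by
increasing position, followed by the other tokens by decreasing position.
Rotations, swaps, and reflections preserve this list. A pump moves its last
entry to the front. The $L$ tokens are thus pumped in a fixed cyclic order.
From just after one of its pumps to just after the next, a token undergoes
exactly the channel $\cM$.

\emph{Speed of circulation.} Each executed rule increases the statuses
involved by one modulo $4$. Give site $i$ an integer height $h_i$ that
increases by one at each such event and is congruent to its status plus $2i$
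modulo $4$. The swap at $(i,i+1)$ is enabled exactly when
$h_i\equiv h_{i+1}\equiv2i+1\pmod4$.

Choose the initial heights successively so that $h_i$ and $h_{i+1}$ lie in a
common set $\{z-3,\ldots,z\}$ with $z\equiv2i+1\pmod4$. This property
persists, because either height can leave the set only through the swap, which
moves both from $z$ to $z+1$. After adding a common multiple of $4$, all
initial heights lie in $[0,3L]$.

Let $t(i,h)$ be the first time at which $h_i\ge h$, so that $t(i,0)=0$. The
step from $h$ to $h+1$ at site $i$ uses a clock and a partner site $i'$
determined by $(i,h)$, where $i'=i$ unless the step is a swap. An enabled step
stays enabled until it is executed. Hence $t(i,h+1)$ is at most the time of
the first ring of that clock after $\max\{t(i,h),t(i',h)\}$.

By induction, $t(1,h)$ is bounded by the maximum of at most $2^h$ random
times. Each of these is the time needed for a fixed sequence of $h$ clocks to
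ring in order, and is a sum of $h$ independent exponential variables of rate
$\omega$. Its exponential moment at $\omega/2$ equals $2^h$. With
$h=\lfloor\omega t/8\rfloor$, a union bound gives
\begin{equation}
\Pr[t(1,h)>t]\le4^he^{-\omega t/2}\le e^{-\omega t/4}.
\label{eq:progress}
\end{equation}
This is the usual last-passage description of exclusion dynamics
\cite{Rost1981}, with a path-counting estimate. Outside the event in
\eqref{eq:progress}, at least $\lfloor(h-3L)/4\rfloor$ pumps have occurred.
For $\omega t\ge96L$, every token has then been pumped and has completed at
least $\omega t/(32L)-3$ further laps.

\emph{Network fidelity.} Condition on the clocks. The tokens then undergo
separate channels. Since its last pump, each token has undergone a unitary
that carries $\ket0\otimes\psi_0$ to its current target token. Here we use
that the reflection fixes $\hat V\psi_0$ at label $0$. Apply
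Proposition~\ref{prop:lap} to each token marginal and take a union bound over
the commuting target projectors. For $\omega t\ge96L$, this gives
\[
1-F(t)\le e^{-\omega t/4}
+2L\exp\Bigl[-\frac{c\Delta}{J}\Bigl(\frac{\omega t}{32L}-3\Bigr)\Bigr].
\]
For smaller $t$ the right-hand side exceeds one. Substituting $\omega$,
$\Delta$, and $L$, and using $J\le C\log(2\kappa)$, proves \eqref{eq:main}.

\emph{Readout.} All target tokens have the same component in the summand
$\cZ$, namely $\frac{\sqrt3}2\xi(1)/\|\xi(1)\|$. Given the statuses, a state
supported on the range of $\Pi_\star$ is a product of target tokens. Equations
\eqref{eq:kernel} and \eqref{eq:success} now give the ratio readout and
\eqref{eq:output}. If the equation is consistent, then
$\xi(1)=((\vx^\star,1),0,0)$ and $B_k(\vx^\star,1)=0$ at $\beta=1$. Every
rotation then fixes $\ket0\otimes\psi_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
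\begin{proof}
We use the following result of Cleve, van Dam, Nielsen, and Tapp
\cite{CDNT1999}. Computing the inner product modulo $2$ of two $k$-bit strings
with error at most $1/3$ requires $\Omega(k)$ qubits of communication, even
with unlimited prior entanglement.

Let $d=\lfloor\kappa/64\rfloor$. Alice holds $X_1,\ldots,X_\nu\in\{0,1\}^d$
and Bob holds $Y_1,\ldots,Y_\nu\in\{0,1\}^d$. We show that
$O(\log^2(\nu\kappa))$ runs of the protocol, with no other communication, let
Alice learn all the integers $t_j=X_j^\top Y_j$ with probability at least
$2/3$. The parity of their sum is an inner product of length $\nu d$, so the
lemma follows.

\emph{Encoding one refinement stage.} Put $\mu=4\sigma$ and
$\delta_0=\mu^2/\max\{\alpha,\mu\}\le16/\kappa$. Since
$64\le\kappa\le\sigma^{-2}$, we have $\mu\le1/2$. Suppose that Alice has
estimates $\hat t_j\in[0,d]$ with $|t_j-\hat t_j|\le\Gamma$, where
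$\Gamma\ge1/2$ is public. The parties form the real vectors
\[
\vu_j=\frac{\delta_0\sqrt{2d}}{\Gamma}
\Bigl(X_j,\ -\frac{\hat t_j}{\sqrt d},\ 0\Bigr),\qquad
\vv_j=\frac1{\sqrt{2d}}\Bigl(Y_j,\ \sqrt d,\ \sqrt{d-\|Y_j\|^2}\Bigr).
\]
Then $\|\vv_j\|=1$, $\|\vu_j\|\le2d\delta_0/\Gamma\le1$, and
\[
\vu_j^\top\vv_j=\delta_0\theta_j,\qquad
\theta_j=\frac{t_j-\hat t_j}{\Gamma}\in[-1,1].
\]
We build one block of equations for each $j$, in unknowns
$(\vf,y,y_0)\in\sC^{d+2}\oplus\sC\oplus\sC$. We omit the index $j$ while
describing a block.

If $\alpha<\mu$, the rows are
\begin{equation}
\text{Alice:}\quad \mu y-\vu^\top\vf=0,\quad y_0=1;\qquad\qquad
\text{Bob:}\quad \vf=\vv.
\label{eq:gadget1}
\end{equation}
This block is consistent, and its solution has $y=\theta$.

If $\alpha\ge\mu$, the rows are
\begin{equation}
\text{Alice:}\quad \vf-y\vu=0,\quad \mu y=0,\quad y_0=1;\qquad\qquad
\text{Bob:}\quad \vv^\top\vf=\alpha.
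\label{eq:gadget2}
\end{equation}
Write $\delta=\delta_0\theta$. For fixed $y$, the squared residual is
minimized at $y_0=1$ and $\vf=y\vu+\frac12(\alpha-\delta y)\vv$, where it
equals $\frac12|\alpha-\delta y|^2+\mu^2|y|^2$. The least-squares solution
therefore has squared residual at most $\alpha^2/2$, and
\[
y=\frac{\alpha\delta}{\delta^2+2\mu^2}
=\frac{\theta}{2+(\mu/\alpha)^2\theta^2}.
\]

In both cases, $y$ is a known function of $\theta\in[-1,1]$ with derivative at
least $1/9$. Also $|y|\le1$, $\|\vf\|\le1$, and $y_0=1$. The solution of each
block thus has squared norm in $[1,3]$.

\emph{Admissibility.} The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ shows
that each block matrix has norm at most $\sqrt3$. It also gives
\[
\mu^2|y|^2\le2|\mu y-\vu^\top\vf|^2+2\|\vf\|^2,\qquad
\|\vf\|^2\le2\|\vf-y\vu\|^2+2|y|^2.
\]
These show that the smallest singular values of \eqref{eq:gadget1} and
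\eqref{eq:gadget2}, respectively, are at least $\mu/\sqrt3$.

Take the direct sum of the blocks, which uses $\nu(d+4)\le m$ unknowns. Alice
adds a row $x_i=0$ for each remaining unknown, and both parties add zero rows
until they have $m$ rows. Halve the matrix and divide the right-hand side by
its norm, which is public. The singular values now lie in $[\sigma,1]$, and
the residual is at most $\alpha$ times the solution norm. The equation is
admissible, and the rescaling has not changed its solution state. Below, $\vx$
denotes the solution before rescaling, so $\nu\le\|\vx\|^2\le3\nu$.

\emph{Reading all blocks.} Alice measures each of her $\nu$ outputs in a basis
containing the vectors $(\ket{y_{0,j}}\pm\ket{y_j})/\sqrt2$, where the kets
denote the coordinate vectors of these unknowns. In one ideal copy, the
outcome $(j,\pm)$ has probability
\[
p_j^\pm=\frac{(1\pm y_j)^2}{2\|\vx\|^2}\le\frac3{\nu+2}.
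\]
It appears at least once among $\nu$ ideal copies with probability
$g(\nu p_j^\pm)$, where $g(z)=1-(1-z/\nu)^\nu$. On $[0,3\nu/(\nu+2)]$, we have
$g'\ge e^{-3}$. For the actual output, the probability of this event differs
by at most $2\varepsilon_0$.

By Hoeffding's inequality, $O(\log(\nu\kappa))$ independent runs estimate all
$2\nu$ values $g(\nu p_j^\pm)$ to within $3\varepsilon_0$, except with
probability $1/(3(2+\log_2d))$. Inverting $g$ on the stated interval
determines each $\nu p_j^\pm$ to within $3e^3\varepsilon_0$. Now
\[
y_j=\frac{\sqrt{\nu p_j^+}-\sqrt{\nu p_j^-}}
{\sqrt{\nu p_j^+}+\sqrt{\nu p_j^-}},
\]
and the denominator is at least $\sqrt{2/3}$. Alice thus obtains every $y_j$
with error $O(\sqrt{\varepsilon_0})$. Fix $\varepsilon_0$ so that this error
is at most $1/18$. She then knows every $\theta_j$ to within $1/2$, which
gives new estimates $\hat t_j\in[0,d]$ with error at most $\Gamma/2$.

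\emph{Iteration.} Start with $\hat t_j=0$ and $\Gamma=d$, and repeat while
$\Gamma\ge1/2$. There are at most $2+\log_2d$ stages, and all succeed with
probability at least $2/3$. Rounding then recovers every $t_j$. If
$\alpha=\sigma$, only the consistent blocks \eqref{eq:gadget1} are used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take a cut of total rate $\chi=\chi(\vw)$. Alice simulates a side with at
least $\nu=\lceil N/2\rceil$ nodes, and Bob simulates the other side. Each
places the rows of a two-party instance on their own side and fills the
remaining positions with zero rows. Shared entanglement supplies the initial
state, the ring times, and the random choices of edge channels.

For each ring on a cut edge, Bob sends the at most $q$ qubits involved to
Alice, who applies the channel and returns them. The expected number of such
rings by time $T$ is $\chi T$. The parties abort if it exceeds
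$\chi T/\varepsilon_0$, which has probability at most $\varepsilon_0$. Alice
obtains a state within distance $2\varepsilon_0$ of
$\ket{\vx^\star}^{\otimes\nu}$, using at most $2q\chi T/\varepsilon_0$ qubits.
Lemma~\ref{lem:two} gives \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}
\begin{proof}
\emph{Lower bound.} Some node has total incident rate at most $2W/N$. Hence
$\chi(\vw)\le2W/N$, and Theorem~\ref{thm:lower} applies.

\emph{Upper bound.} Run
$k=\lceil\frac{32}3\log(2N/\varepsilon_0)\rceil$ independent copies of
\eqref{eq:flow}, each with budget $W/k$. This is a network protocol with
interaction size $q_0$, in which each ring of an edge selects one of its swap
rules at random. By Theorem~\ref{thm:flow}, each copy satisfies
$1-F\le(\varepsilon_0/(2k))^2$ after time $O(k\log N/\lambda)$, with $\lambda$
as in \eqref{eq:main}. It is then within distance $\varepsilon_0/(2k)$ of its
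normalized projection onto the range of $\Pi_\star$.

Each node applies the state readout to one site in each copy and keeps a
successful output. By \eqref{eq:output}, for the projected states some node
fails with probability at most $N(1-3/32)^k\le\varepsilon_0/2$. The total
error is at most $\varepsilon_0$, and the time is as stated in
\eqref{eq:budget}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plain}}
\begin{proof}
Let the nodes $a$ and $b$ attain $R_{\max}$. Place Alice's rows at $a$, Bob's
rows at $b$, and zero rows elsewhere. Follow the register that starts at a
uniformly random node. Its position is a stationary random walk with generator
$-\mL_{\vw}$, where $\mL_{\vw}$ is the weighted Laplacian. Given its path, its
marginal evolves under the local generators of the nodes it visits. Its
averaged readout at time $T$ is the average of the $N$ node outputs, and so is
within distance $\varepsilon_0$ of $\ket{\vx^\star}$.

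The parties sample the path jointly. Either can simulate any node other than
$a$ and $b$. Apart from at most two transfers at the beginning and end, they
pass the register only when the walk reaches one of $a,b$ having last visited
the other. The mean commute time between $a$ and $b$ is $NR_{\max}$, which is
the continuous-time form of the identity in \cite{CRRST1996}. Indeed, the
vector $\vh$ of mean hitting times of $b$ solves
$\mL_{\vw}\vh=\bm1-N\bm1_b$, where $\bm1_b$ is the indicator of $b$, and
subtracting the corresponding equation for $a$ gives the identity.

By stationarity and the renewal theorem, the expected number of transfers is
at most $2+2T/(NR_{\max})$. The parties abort if it exceeds $1/\varepsilon_0$
times this value. Lemma~\ref{lem:two} with $\nu=1$ gives
\eqref{eq:plain-lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comm}}
\begin{proof}
\emph{Upper bound.} Root the tour at the output node. One lap of a single
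token needs $2(L-1)<4N$ messages of at most $q_0$ qubits. By
Proposition~\ref{prop:lap}, $O(J/\Delta)$ laps bring the token within any
fixed distance of $\varrho_\star$. By \eqref{eq:success}, a constant number of
tokens then yields $\ket{\vx^\star}$ with error at most $\varepsilon_0$. The
schedule is independent of the data, and its cost is \eqref{eq:comm}.

\emph{Lower bound.} If the total cost is $s$, some node other than the output
node sends and receives at most $2s/(N-1)$ qubits. This node does not depend
on the data. Let Bob simulate it. Alice simulates all the other nodes and
places her rows at one that is not the output node. Lemma~\ref{lem:two} with
$\nu=1$ gives $2s/(N-1)\ge c\kappa/\log^2\kappa$.
\end{proof}

\end{document}
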